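# A Constant-Factor Approximation with Constant Congestion for Arc Orienteering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Arc Orienteering Problem (AOP) asks for a walk of bounded length that collects as much profit as possible from the arcs of a graph. Its known approximation algorithms for directed graphs do not limit how often an arc is repeated. If repetitions are forbidden altogether, no finite ratio is possible unless P = NP. We show that a constant number of repetitions suffices. (i) We give a randomized polynomial-time algorithm for directed graphs whose walk respects the budget, traverses every arc O(1) times and, with high probability, collects a constant fraction of the profit of the best feasible walk that repeats no arc. (ii) We extend this to individual limits on the number of traversals, again exceeded by at most a constant factor, and to node profits and mixed graphs. The main step is a procedure that halves an Eulerian digraph while nearly preserving its balance and its connectivity. It uses tools from the 2026 preprints of OpenAI on thin trees.

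**Keywords:** Arc Orienteering Problem, Mixed Orienteering Problem, Congestion, Approximation Algorithms, Thin Trees.

## 1 Introduction

An instance of the Arc Orienteering Problem (AOP) [19] consists of a directed graph with $m$ arcs, a travel time $t_a\ge0$ and a profit $p_a\ge0$ for each arc $a$, two nodes $s,l$, and a budget $B\ge \mathrm{dist}(s,l)$. An $s$–$l$ walk is *feasible* if its length is at most $B$. Its profit is the total profit of its distinct arcs. Gavalas et al. [11] gave the first approximation algorithms for the problem by reducing it to the Orienteering Problem (OP), where profits lie on nodes.

The AOP models cycle trips and scenic routes. A route that sends the traveller down the same road again and again is of little use there, and the cycle trip model of [21] forbids repeated arcs. We call the largest number of times a walk traverses one arc its *congestion*. A walk that repeats no arc is a *trail*.

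In undirected graphs some optimal walk uses every edge at most twice. In directed graphs an optimal walk may need congestion $\Omega(m)$, for example when many profitable cycles share one arc. The reduction of [11] passes to a metric closure and so has no control over repetitions. On the other hand, it is NP-hard even to find a trail of positive profit (Lemma 9). The natural question is therefore how many repetitions an efficient algorithm needs in order to compete with the best trail.

We prove that a constant number is enough. All the algorithms below are randomized and run in polynomial time.

- In directed graphs we find a feasible walk of congestion $O(1)$ whose profit is, with high probability, a constant fraction of that of the best feasible trail (Theorem 11).
- Suppose that each arc or edge $a$ of a mixed graph has a limit $u_a$ on its number of traversals, and that nodes may also have profits. We obtain a constant ratio using each $a$ at most $O(u_a)$ times (Corollary 12).
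- For the directed OP we obtain a constant ratio against the best simple path, visiting each node $O(1)$ times (Corollary 13).

The constants are absolute but large, and we do not compute them. We do not know whether congestion 2 suffices.

The proof has three main ideas. First, one can halve a graph so as to preserve either balance, by flows, or connectivity, by matroid exchange. Alternating the two methods over many nearly equal parts preserves both (Section 3). Second, a fractional family of closed walks can be rounded by repeated halving. A node that becomes heavily used is made a terminal, and this costs no connectivity (Section 4). Third, a solution of the linear relaxation can be organized into disjoint clusters, which are reached by a branching process that uses each node in at most two rounds (Section 5). Section 6 derives the algorithm for the AOP, and Section 7 treats the Mixed Orienteering Problem.

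## 2 Related work

Gavalas et al. [11] obtained the ratio $O(\log^2 m/\log\log m)$ for the directed AOP from the algorithm of Nagarajan and Ravi [15] for the directed OP. The constant integrality gap for the asymmetric TSP [20] improves this to $O(\log m)$. Zhao and Xiao [22] recently gave a constant-factor approximation for the directed OP, and hence for the directed AOP. None of these results bounds the congestion by a constant. Our Lemma 6 is an arc-by-arc form of the detour construction of Zhao and Xiao. We restore the strict budget by the excess method of Blum et al. [5] and Chekuri et al. [6].

Congestion is a standard relaxation of disjointness in routing [7]. For tours, An, Kleinberg and Shmoys [1] turned thin trees into closed walks of small degree, following the augmentation method of Asadpour et al. [3]. Building on Anari and Oveis Gharan [2] and on Marcus, Spielman and Srivastava [14], OpenAI [16, 17] proved the strong thin tree conjecture and gave a polynomial-time construction. This yields constant congestion when the relaxation visits every node with value one. In orienteering the nodes are visited with fractional values of many magnitudes, and lightly visited nodes must not be overloaded. Degree-bounded tours through a prescribed subset of an undirected graph are studied in [13].

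The proof in [16, 17] repeatedly halves an undirected graph. We take from it this iteration and the use of two vector representations. That halving does not control edge directions, which is what Lemma 3 adds. The branching process of Section 5 is in the spirit of the rounding of Garg, Konjevod and Ravi [10]. Standard facts on flows, tree packings and matroids can be found in [18].

## 3 Halving Eulerian Digraphs

Graphs may have parallel edges and loops. A digraph is *balanced* if in-degree equals out-degree at every node. We write $d_H(S)$ for the number of edges of $H$ with exactly one end in $S$. For a real vector $\varphi$ on directed edges, let
$$\partial\varphi(S)=\varphi(\delta^+(S))-\varphi(\delta^-(S)).$$

An edge *crosses* a family $\mathcal P$ of disjoint nonempty sets if it has exactly one end in some member of $\mathcal P$. Let $e_H(\mathcal P)$ be the number of such edges.

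A graph is *$r$-packable* if every partition of its nodes into $p+1$ parts is crossed by at least $rp$ edges. For integer $r$ this means that it has $r$ edge-disjoint spanning trees, ignoring directions. It is *$r$-rooted* at a nonempty set $Q$ if contracting $Q$ makes it $r$-packable. Equivalently, every family of $p$ disjoint nonempty sets avoiding $Q$ is crossed by at least $rp$ edges.

For an edge $e=uv$ let $b_e=\mathbf 1_u-\mathbf 1_v$ and $L_e=b_eb_e^{T}$. We use the following known results.

**Theorem 1.** *There are absolute constants $\delta\in(0,1)$, $C_0$ and $r_0$ such that the following can be computed in polynomial time.*

*(a) For a $k$-packable graph $H$, with $k$ a positive integer, a spanning tree $T$ such that $d_T(S)\le (C_0/k)\,d_H(S)$ for all $S$.*

*(b) For an $r$-packable graph $H$, with $r\ge r_0$ an integer, a matrix $X\succeq0$ and $q\ge(1-r^{-\delta})r$ edge-disjoint spanning trees such that $\mathbf 1_S^TX\mathbf 1_S\le d_H(S)$ for all nonempty proper $S$, and $L_e\preceq r^{-\delta}X$ for all edges $e$ of the trees.*

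*(c) For a union of $q$ edge-disjoint spanning trees, weights $\omega_e>0$ such that $Y=\sum_e\omega_eL_e$ satisfies $\omega_eL_e\preceq\frac{q+1}{q^2}Y$ for all $e$.*

*(d) For vectors $z_i$ with $\sum_i z_iz_i^T\preceq I$ and $\|z_i\|^2\le\tau\le1$, signs such that $\|\sum_i\pm z_iz_i^T\|\le C_0\tau^{1/4}$.*

Part (a) is the main theorem of [17]. Part (b) is a weakened form of the shortcut extraction theorem of [16], made algorithmic in [17, Section 3]. Part (c) is the maximum-entropy computation of [3], applied to the marginals $1/q$.

Part (d) is the theorem of [14], made algorithmic by Ezeunala and Jiang; see [17, Section 5 and Appendix A]. It is usually stated for $\sum z_iz_i^T=I$, with the bound $O(\sqrt\tau)$. The form above follows by multiplying the vectors by $(\sum z_iz_i^T+\sqrt\tau I)^{-1/2}$ and padding with short vectors.

**Lemma 2.** *Let $T$ be a tree, $E$ a set of directed edges on its nodes, and $\varphi\in[-1,1]^E$. One can compute $\chi\in\{\pm1\}^E$ with $|\partial(\chi-\varphi)(S)|\le2d_T(S)$ for all $S$.*

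*Proof.* Extend $(\varphi+1)/2$ to a circulation by putting real flows on $T$. Round it to an integral circulation, with every value rounded up or down. Let $(\chi+1)/2$ be the result on $E$. The change of the net flow of $E$ across a cut is compensated on $T$, where each edge changes by at most 1. $\square$

In the next lemma, the edges of $W$ are present twice and are given once to each half.

**Lemma 3.** *There are constants $\gamma\in(0,1)$ and $r_1$ with the following property. Let $E$ be a set of directed edges and $W$ a multiset of undirected edges. Suppose that $H=E+2W$ is $r$-packable for an integer $r\ge r_1$. In polynomial time one can compute $\chi\in\{\pm1\}^E$ such that $W+\chi^{-1}(1)$ and $W+\chi^{-1}(-1)$ are both $(1-r^{-\gamma})r/2$-packable, and*
$$|\partial\chi(S)|\le r^{-\gamma}d_H(S)\quad\text{for all }S.$$

*Proof.* We first divide the graph into many nearly equal parts, and then choose the signs part by part.

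*Nearly equal parts.* Apply Theorem 1(b) to $H$, and Theorem 1(c) to the resulting $q$ trees. Add the Laplacian of $H$ to $X$. Then $\sum_{e\in H}L_e\preceq X$ and $\mathbf 1_S^TX\mathbf 1_S\le2d_H(S)$.

Let $F$ be the set of edges of $E$ in the trees. For $e\in W$, let $\omega_e$ be half the total weight of its copies in the trees. With $\lambda=(q+1)/q^2$ we have
$$Y=\sum_{e\in F}\omega_eL_e+2\sum_{e\in W}\omega_eL_e,\qquad \omega_eL_e\preceq\lambda Y .$$

Taking inverses on the ranges, define
$$z_e=\tfrac1{\sqrt2}\big(X^{-1/2}b_e,\ \sqrt{\omega_e}\,Y^{-1/2}b_e\big)\ \ (e\in F),\qquad z_e=\big(0,\ \sqrt{\omega_e}\,Y^{-1/2}b_e\big)\ \ (e\in W).$$
Both diagonal blocks of $\sum z_ez_e^T$ are at most $I/2$, so the sum is at most $I$. Also $\|z_e\|^2=O(r^{-\delta})$. Hence Theorem 1(d) applies to every subfamily. Rational approximations with inverse-polynomial error suffice for all the estimates below.

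Let $M$ be a power of two between $r^{\delta/8}$ and $2r^{\delta/8}$. Split $F\cup W$ recursively by Theorem 1(d) into $M$ sets. In the $j$-th set, let $W_j$ be the part from $W$, and split the part from $F$ once more into $F_{2j-1}$ and $F_{2j}$. The error of a split is halved by each later split, so the errors form a geometric series. Thus, for some $\eta=O(r^{-\delta/4})$ and for $i\in\{2j-1,2j\}$,
$$\Big|d_{F_i}(S)-\frac{d_F(S)}{2M}\Big|\le\eta\, d_H(S),\qquad \sum_{e\in F_i\cup W_j}\omega_eL_e\succeq\Big(\frac1{2M}-\eta\Big)Y. \tag{1}$$

Consider a partition into $p+1$ parts. Restrict the second inequality to the $p$-dimensional space of vectors that are constant on the parts and sum to zero, and take traces relative to $Y$. Only crossing edges contribute, and each contributes at most $\lambda$. So $F_i\cup W_j$ is $q'$-packable, where
$$q'=\Big\lfloor\Big(\frac1{2M}-\eta\Big)\Big/\lambda\Big\rfloor,\qquad Mq'\ge\big(1-O(r^{-\delta/8})\big)\frac r2 .$$

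*Choosing the signs.* Let $T$ be a tree given by Theorem 1(a) for $H$. Put $F_0=\emptyset$, and write $\chi_i$ for the signs on $F_i$. For $j=1,\dots,M$ we perform two steps.

The first step cancels the imbalance of the previous part. By (1),
$$|\partial\chi_{2j-2}(S)|\le d_{F_{2j-2}}(S)\le d_{F_{2j-1}}(S)+2\eta\,d_H(S).$$
Orient $W$ arbitrarily. By the max-flow min-cut theorem there are $\varphi\in[-1,1]^{F_{2j-1}}$ and $\psi\in[-2\eta,2\eta]^H$ with $\partial(\chi_{2j-2}+\varphi+\psi)=0$. Round $\varphi$ to $\chi_{2j-1}$ by Lemma 2. Then
$$|\partial(\chi_{2j-2}+\chi_{2j-1})(S)|\le(2\eta+2C_0/r)\,d_H(S). \tag{2}$$

The second step repairs connectivity. Take the union of $q'$ copies of the graphic matroid and contract $W_j$. Each of $F_{2j-1}$ and $F_{2j}$ contains a basis of this matroid. The signs $\chi_{2j-1}$ divide the first basis into two sets. By the multiple exchange theorem [12], the second basis can be divided into two sets that complete them to bases. Such a division is found by matroid partition. Sign the second basis accordingly, and sign the rest of $F_{2j}$ arbitrarily. Now each sign class of $F_{2j-1}\cup F_{2j}$, together with $W_j$, is $q'$-packable.

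Finally, sign $E\setminus F$ by Lemma 2 with $\varphi=0$. Each sign class, together with $W$, is $Mq'$-packable. The only part whose imbalance was not cancelled is $F_{2M}$. By (1) and (2),
$$|\partial\chi(S)|\le\Big(M\Big(2\eta+\frac{2C_0}r\Big)+\frac1{2M}+\eta+\frac{2C_0}r\Big)d_H(S)=O(r^{-\delta/8})\,d_H(S).$$
The lemma follows with $\gamma=\delta/10$. $\square$

We need a version for graphs that are well connected only to a set of roots. Such a graph can have very small cuts, and balance must be restored across them too.

**Lemma 4.** *There are constants $\beta>0$ and $r_2\ge1$ with the following property. Let $D$ be a balanced digraph that is $r$-rooted at $Q$, where $r\ge r_2$, and put $\varepsilon=r^{-\beta}$. Let some disjoint bundles be given, each consisting of at least $r$ edges with a common tail and a common head. In polynomial time one can sample a set $A$ and a balanced multiset $D'\supseteq A$ of edges of $D$ such that:*

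*(i) every edge belongs to $A$ with probability $1/2$;*

*(ii) every edge has multiplicity at most 5 in $D'$, and expected multiplicity at most $1/2+\varepsilon$;*

*(iii) a bundle of size $b$ contributes at most $(1/2+\varepsilon)b$ edges to $D'$;*

*(iv) $D'$ is $(1-\varepsilon)r/2$-rooted at $Q$.*

*Proof.* We may round $r$ down to an integer. Put $\alpha=\gamma/3$ and $k=\lceil r^{1-\alpha}\rceil$. We prove the bounds with error $O(r^{-\alpha})$, which gives the lemma with $\beta=\alpha/2$.

*Classes.* The maximal node sets that induce $k$-packable subgraphs partition the nodes, and can be found by matroid union. Call them *classes*, and call edges between different classes *outer*. Any $h$ classes span at most $kh$ outer edges. Otherwise, take a minimal collection of $h'\ge2$ classes spanning at least $k(h'-1)$ outer edges. Its union would be $k$-packable, contrary to maximality.

In each class $U$, form $g=\lfloor r^\alpha\rfloor$ disjoint groups of $\lfloor k/g\rfloor$ edge-disjoint spanning trees. Choose a group uniformly at random and apply Theorem 1(a) to it, obtaining a tree $T_U$. Let $T$ be the union of these trees. Every edge lies in $T$ with probability at most $1/g$, and for $S\subseteq U$,
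$$d_T(S)=O(r^{2\alpha-1})\,d_{D[U]}(S). \tag{3}$$

Fix $r$ edge-disjoint spanning trees of $D/Q$, rooted at $Q$. For each outer edge in one of them, *mark* the end farther from the root. Let $\mu(P)$ count the marked ends in $P$. If $\mathcal P$ consists of $p$ disjoint nonempty subsets of $U\setminus Q$ with union $P$, then
$$e_{D[U]}(\mathcal P)+\mu(P)\ge rp. \tag{4}$$
Indeed, in each tree every member of $\mathcal P$ has a node whose parent lies outside that member. The corresponding $p$ edges are distinct, and each is counted on the left.

*Outer edges.* In each class $U$ we pair up the ends of the outer edges. We pair marked heads with marked heads and marked tails with marked tails, leaving at most one of each kind. Then we pair all remaining ends. Their number is even because $D$ is balanced. Working from the leaves of $T_U$ upwards, we can make the tree paths between paired ends edge-disjoint within each of the three pairings.

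The pairs link the outer edges into cyclic sequences. Traverse each sequence in one direction. Put $\chi_e=1$ if $e$ is traversed forwards and $\chi_e=-1$ otherwise. The two ends of a pair contribute opposite amounts to $\partial\chi$. So the outer edges contribute at most $3d_T(S)$ to $|\partial\chi(S)|$.

In each pair of marked heads or of marked tails, the two edges have opposite signs. Choose one end of each such pair as its *anchor*. Let $\nu(P)$ count the anchors in $P$, and let $\mu_\pm(P)$ count the marked ends in $P$ of edges of sign $\pm$. For $P\subseteq U$, at most $2d_T(P)$ of these pairs are separated by $P$. Hence
$$\mu(P)\le2\nu(P)+2d_T(P)+2,\qquad \mu_\pm(P)\ge\nu(P)-2d_T(P). \tag{5}$$

*Inner edges.* Every bundle lies inside a class. Pair up its edges, leaving at most one, and give the two edges of each pair opposite signs. Sign any remaining loops arbitrarily.

For a class $U$, let $E$ be the set of its unsigned edges. Add a copy $U'=\{u':u\in U\}$ of the class. Let $W$ consist of:

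- one edge for each bundle pair in $U$;
- one copy of $T_U$ on $U$ and $r$ copies of $T_U$ on $U'$;
- $\nu(\{u\})$ edges $uu'$ for each $u\in U$, and $r$ more if $u\in Q$.

The graph $H=E+2W$ is $(r-2)$-packable. Indeed, $U'\cup(U\cap Q)$ induces an $r$-packable subgraph, and by (4) and (5) the graph $H$ is $(r-2)$-rooted at this set. Sign $E$ by Lemma 3.

For $S\subseteq U$ with copy $S'$, no edge $uu'$ leaves $S\cup S'$. So (3) gives $d_H(S\cup S')=O(r^{2\alpha})\,d_{D[U]}(S)$. Since $2\alpha-\gamma=-\alpha$, summing over the classes and adding the outer edges gives
$$|\partial\chi(S)|=O(r^{-\alpha})\,d_D(S)\quad\text{for every node set }S\text{ of }D. \tag{6}$$

*Connectivity.* Let $A$ be one of the two sign classes, chosen by a fair coin. Let $\mu_A$ count its marked ends. By Lemma 3 and (5), every family $\mathcal P$ as in (4) satisfies
$$e_{A[U]}(\mathcal P)+3e_T(\mathcal P)+\mu_A(P)\ge r'p,\qquad r'=\big(1-O(r^{-\gamma})\big)r/2. \tag{7}$$

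Now take any $p$ disjoint nonempty sets avoiding $Q$. Intersect them with the classes to get $p'\ge p$ nonempty pieces, and sum (7) over the classes. Every inner edge counted crosses the original family. A counted outer edge that does not cross it joins two classes containing pieces, and there are at most $kp'$ such edges. So at least $(r'-k)p'\ge(r'-k)p$ edges of $A+3T$ cross the family.

*Balance.* Since $D$ is balanced, $\partial\mathbf 1_A=\pm\partial\chi/2$ and $|\delta^+_D(S)|=d_D(S)/2$. By (3), (6) and Hoffman's circulation theorem, there is a nonnegative flow of value $O(r^{-\alpha})$ on each edge that balances $A+3T$.

Round this flow randomly to an integral flow, preserving expectations and rounding every value up or down. Treat each bundle as one edge during the rounding, and then spread its value over a uniformly random set of its members. Adding the result to $A+3T$ gives $D'$, and (i)–(iv) follow. $\square$

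## 4 Rounding Families of Closed Walks

We identify a walk with its vector of arc multiplicities.

**Theorem 5.** *There are constants $\kappa\ge\kappa_0\ge1$ with the following property. Let $\mathcal Z$ be a family of closed walks, each visiting every node at most 5 times. Let $w(Z)\ge0$ be weights, and put $x=\sum_Zw(Z)Z$. Let $Q$ be a nonempty node set and let $v_1,\dots,v_h$, $h\ge0$, be further nodes. Assume that:*

- *every walk meets $Q\cup\{v_1,\dots,v_h\}$;*
- *for each $i$, the walks that contain $v_i$ and meet $Q\cup\{v_1,\dots,v_{i-1}\}$ have total weight at least 1.*

*In time polynomial in the input size and the total weight, one can sample an integral circulation $F$ and an integral vector $A$ with $0\le A\le F$ such that:*

*(i) every $v_i$, and every node used by $F$, is connected to $Q$ in $F$;*

*(ii) $F(a)\le\kappa(1+x(a))$ for every arc $a$;*

*(iii) $\mathbb E[F]\le\kappa x$ and $\mathbb E[A]=\kappa_0x$.*

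*Proof.* Let $\kappa_0\ge4r_2$ be a power of two with $\sum_{i\ge1}(2^i\kappa_0/4)^{-\beta}\le1/2$. Let $N$ be the least power of two that is at least $\max\{\kappa_0,5|\mathcal Z|\}$. Take $\lfloor Nw(Z)\rfloor$ or $\lceil Nw(Z)\rceil$ copies of each $Z$, with mean $Nw(Z)$. The *load* of an arc is its total number of traversals. Initially the load of $a$ is at most $N(1+x(a))$.

Call the nodes of $Q\cup\{v_1,\dots,v_h\}$ *terminals*. Cut the copies at every visit to a terminal, and call the pieces *links*. The links form a balanced digraph $D$ on the terminals. Any nonempty set of terminals avoiding $Q$ is left by at least $N-|\mathcal Z|\ge N/2$ links, as one sees from its member of least index. So $D$ is $r$-rooted at $Q$ for $r=N/2$.

While $N>\kappa_0$, we perform the following two steps.

*Promotion.* As long as some nonterminal $z$ lies on at least $r$ links, make it a terminal and cut the links at $z$. This keeps $D$ balanced and $r$-rooted. To see the latter, take $p$ disjoint nonempty sets of terminals avoiding $Q$.

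If $\{z\}$ is not one of the sets, remove $z$ from them. At least $rp$ old links cross the resulting family, and each has a piece crossing the given family.

If $\{z\}$ is one of the sets, at least $r(p-1)$ old links cross the others. Each link through $z$ was counted there at most once, and now has two crossing pieces, its first and its last. So we gain at least $r$.

*Halving.* A link traverses an arc at most 5 times. Hence an arc of load at least $5r$ now has two terminal ends, and each of its traversals is a link by itself. For each such arc, declare these links a bundle. Apply Lemma 4, and replace $D$ by $D'$, $r$ by $(1-\varepsilon)r/2$, and $N$ by $N/2$.

By induction and the choice of $\kappa_0$, we always have $N/4\le r\le N/2$, and the values of $\varepsilon$ sum to at most $1/2$. Let $F$ be the sum of the final links. The final digraph is 1-rooted, which gives (i).

Consider the ratio of the load of an arc to $N$. In one step it grows by a factor of at most $1+2\varepsilon$ if the arc forms a bundle. Otherwise the new load is at most $25r$, so the new ratio is at most 25. In both cases its expectation grows by a factor of at most $1+2\varepsilon$. The product of these factors is less than 3. This gives (ii) and $\mathbb E[F]\le\kappa x$ with $\kappa=75\kappa_0$.

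Finally, let $A$ count the initial traversals whose link belonged to the set $A$ of Lemma 4 at every step. A traversal survives each step with probability exactly $1/2$, so $\mathbb E[A]=\kappa_0x$. $\square$

## 5 Rounding the Linear Relaxation

Let $G$ be a loopless digraph with $n$ nodes, $m$ arcs, a root $\rho$ and arc costs $c\ge0$. We consider circulations $x\ge0$ such that, with $y_v=x(\delta^-(v))$,
$$y_\rho=1,\qquad x(\delta^-(S))\ge y_v\quad\text{whenever } v\in S,\ \rho\notin S. \tag{8}$$
Every simple cycle through $\rho$ satisfies (8), and (8) implies $y_v\le1$.

We first turn a circulation into closed walks to which Theorem 5 applies. Fix an order of the nodes in which $\rho$ comes first. A closed walk *supplies* $v$ if it contains $v$ and an earlier node. A set of cycles with connected union is regarded as a closed walk.

The next lemma follows Zhao and Xiao [22, Lemmas 12 and 13]. Their statement bounds the total cost. We need a bound on each arc, so we give a proof.

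**Lemma 6.** *Let $D$ be a balanced loopless multidigraph with $d_v$ arc-disjoint paths from $\rho$ to each $v\ne\rho$. In polynomial time one can partition $D$ into simple cycles, called blocks, and find connected sets of blocks such that each block is in at most 5 sets and each $v\ne\rho$ is supplied by at least $d_v$ sets.*

*Proof.* Eliminate the nodes other than $\rho$ from last to first by splitting off pairs of arcs and discarding loops. In a balanced digraph this can be done while preserving all arc-connectivities among the remaining nodes [9]. So $v$ has in-degree at least $d_v$ when it is eliminated.

*A forest of blocks.* We undo the eliminations, maintaining a partition into blocks and a bipartite forest. The vertices of the forest are blocks and labelled points. Each block is adjacent to one point labelled $v$ for each node $v$ on it.

When $v$ is restored, a block that now passes $j\ge1$ times through $v$ splits into $j$ blocks. Join these to one new point labelled $v$, and attach each old neighbour to the block containing its label. A discarded loop becomes a 2-cycle and forms a new tree. The following properties hold for $v$ when it is restored, and are preserved afterwards.

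1. The points labelled $v$ in trees containing an earlier label have total degree at least $d_v$.
2. At a nonleaf point labelled $v$, every branch contains an earlier label.
3. The path between two points labelled $v$ contains an earlier label.

*Pruning.* Root each tree at its earliest point, which is unique by property 3 and a leaf by property 2. Order the children of each block by the earliest labels in their subtrees. These labels are distinct by property 3.

For each block with at least three children, form a set consisting of that block and the blocks on the paths to the earliest points below its second and later children. Such a path continues through the first child at each subsequent block. So each block belongs to at most two of these sets. Now detach the third and later children of every block. What remains of any subtree still contains its earliest point.

*Traversing the pruned trees.* Walk around each pruned tree in depth-first order and record the labels met, omitting the final return to an original root. Any other point occurs as often as its degree before pruning. By properties 2 and 3, an earlier label lies between any two occurrences of a label.

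Cut the sequence at its earliest label, and read both parts away from that label. Regard consecutive entries as directed *steps* between labels. Each step passes through a block, and each block accounts for at most three steps.

We claim that the steps of each part can be partitioned into arborescences, each rooted at its earliest label. The argument is the splitting argument of [4]. Delete the latest label $v$ and apply induction. On reinserting $v$, some steps $a_i\to b_i$ of an arborescence become $a_i\to v\to b_i$. Keep all the steps $v\to b_i$, and keep one step $a_i\to v$ whose tail is closest to the root. Every other step into $v$ forms an arborescence by itself. This proves the claim.

The blocks of each arborescence form a connected set. Every block is now in at most five sets.

It remains to count the sets supplying $v$. If $v$ is not the earliest label of a pruned tree, then each of its occurrences there is entered by a different arborescence, and that arborescence supplies $v$.

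Otherwise, consider a point counted in property 1 that is the earliest of its pruned tree. It is a leaf by property 2. Its tree was detached from some block, and the set formed at that block supplies $v$. Different such points give different blocks, because the earliest labels below the children of a block are distinct. By property 1, at least $d_v$ sets supply $v$. $\square$

These closed walks may still visit a node many times. We now remove this defect.

**Lemma 7.** *Under the assumptions of Lemma 6, one can compute closed walks that use each arc of $D$ at most 10 times in total, such that each walk visits every node at most 4 times and each $v\ne\rho$ is supplied by at least $d_v$ walks.*

*Proof.* We treat each set from Lemma 6 separately and cover its nodes by *chains* of blocks. The first chain is a single block through the earliest node, which is its *target*.

While some node is uncovered, take the earliest such node as the next target. Its chain is a shortest sequence of blocks in which the first contains a covered node, consecutive blocks meet, and the last contains the target. By minimality, none of these blocks was used before, and nonconsecutive ones are disjoint. So a chain visits each node at most twice.

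The *parent* of a chain is the most recent earlier chain that it meets. Two chains with the same parent are disjoint, since otherwise the later one would have a more recent parent. For each chain, output its union with its children. This walk visits each node at most four times, and each block is used at most twice.

Let $v$ be a node other than the earliest, and consider the first chain covering it. If $v$ is not its target, then the target is earlier, and the walk of this chain supplies $v$. If $v$ is its target, then the walk of its parent supplies $v$. $\square$

**Theorem 8.** *There is a constant $\kappa_1$ such that, given a circulation $x$ satisfying (8), one can sample in polynomial time a closed walk through $\rho$ with the following properties:*

*(i) its congestion is at most $\kappa_1$;*

*(ii) its expected cost is at most $\kappa_1(c(x)+\max_ac_a)$;*

*(iii) it visits each node $v$ with $y_v\ge1/(2n)$ with probability at least $y_v/\kappa_1$.*

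*Proof.* Let $\Lambda$ be the least even integer with $\Lambda\ge6\kappa+1$, and let $K$ be the least power of $\Lambda$ with $K\ge2\Lambda nm$. Write $Kx$ as a combination of at most $m$ simple cycles and round the coefficients up. This gives a balanced multidigraph $D\ge Kx$ with
$$\deg^-_D(v)\le Ky_v+m,\qquad c(D)\le K\big(c(x)+\max_ac_a\big).$$

Call $v$ *important* if $y_v\ge1/(2n)$. For an important node, let $d_v$ be the largest power of $\Lambda$ not exceeding $Ky_v$. Then $d_v\ge\Lambda$. For other nodes let $d_v=0$.

Order the nodes by nonincreasing $y_v$, with $\rho$ first, and apply Lemma 7. Keep only the walks $Z$ whose earliest node $u$ is important, and put $d(Z)=d_u$. Every node $v$ of such a walk has $\deg_D^-(v)\le2Ky_u\le2\Lambda d(Z)$. The walks visit $v$ at most $10\deg_D^-(v)$ times in total. Therefore
$$\sum_Z \frac{Z(a)}{d(Z)}\le20\Lambda\quad\text{for every arc }a. \tag{9}$$

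*Building clusters.* For $d=K,K/\Lambda,\dots,\Lambda$ we construct closed walks called *clusters of rank $d$*. They will be node-disjoint, and each important node $v$ will lie in a cluster of rank at least $d_v$.

Let $V_d$ be the set of nodes with $d_v=d$ that are in no cluster of higher rank. Call $v\in V_d$ a *leader* if $v=\rho$, or if at least $d/2$ walks through $v$ meet clusters of higher rank. Let $\mathcal Z_d$ be the family of walks that meet $V_d$ and avoid all clusters of higher rank. The earliest node of such a walk lies in $V_d$, so $d(Z)=d$.

A nonleader in $V_d$ is supplied by at least $d/2$ walks of $\mathcal Z_d$, each containing an earlier node of $V_d$. In particular, the earliest node of a nonempty $V_d$ is a leader. We can therefore apply Theorem 5 to $\mathcal Z_d$ with weights $2/d$, taking the leaders as $Q$ and the nonleaders, in order, as $v_1,\dots,v_h$.

The clusters of rank $d$ are the components of the resulting circulation, including isolated leaders. Write $d(C)$ for the rank of a cluster $C$. The only leader in $V_K$ is $\rho$, so there is one cluster $C_\rho$ of rank $K$. By Theorem 5 and (9), every cluster has congestion at most $\kappa(1+40\Lambda)$, and
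$$\mathbb E\Big[\sum_C\frac{d(C)}K\,c(C)\Big]\le\frac{2\kappa}K\sum_Zc(Z)\le\frac{20\kappa\,c(D)}K. \tag{10}$$

Now fix the clusters. For each $C\ne C_\rho$, choose a leader in $C$ and $d(C)/2$ walks through it that meet clusters of higher rank. Call them the *suppliers* of $C$. Add a new loop $\ell_C$ of cost zero at this leader, and insert it once into each supplier. Each walk now visits every node at most five times. Discard the walks that are not suppliers.

The *parent* $\pi(Z)$ of a walk is a cluster of highest rank that it meets. We have $d(\pi(Z))\ge d(Z)$. If $Z$ is a supplier of $C$, then $d(\pi(Z))\ge\Lambda d(C)$.

*Growing the solution.* Initially the solution is $C_\rho$, all walks are *waiting*, and every other cluster $C$ has a counter $n_C=0$. At any time, define the following quantities in order of decreasing rank:
$$\sigma(C_\rho)=1,\qquad w(Z)=\frac{\sigma(\pi(Z))}{d(\pi(Z))},\qquad \sigma(C)=\frac{2n_C}{\kappa_0}+2\sum_{\substack{Z\text{ a waiting}\\ \text{supplier of }C}}w(Z).$$
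Initially $w(Z)=1/K$ and $\sigma(C)=d(C)/K$.

In each round, let $Q$ be the node set of the solution, and take all waiting walks that meet $Q$. If there are none, stop. Otherwise:

1. Apply Theorem 5 to these walks with their current weights and $h=0$. They cease to be waiting.
2. Add $F$ to the solution, and increase each $n_C$ by $A(\ell_C)$.
3. Add every cluster whose counter has become positive for the first time.

Since $A\le F$, a newly added cluster meets $F$. So the solution stays connected and balanced. Every round removes a waiting walk, so the number of rounds is polynomial. We output an Euler tour of the solution, without the added loops.

*Congestion.* Once a node is in the solution, all waiting walks through it are taken in the next round. Hence every node, and every arc, is used by the circulations of at most two rounds.

We show by induction on decreasing rank that $\sigma(C)\le\Lambda$ at all times. If this holds for higher ranks, then the suppliers of $C$ always have total weight at most
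$$\frac{d(C)}2\cdot\frac{\Lambda}{\Lambda d(C)}=\frac12.$$
By Theorem 5(ii), each round adds at most $3\kappa/2$ to $n_C$. Thus
$$n_C\le3\kappa, \tag{11}$$
and $\sigma(C)\le6\kappa+1\le\Lambda$.

It follows that $w(Z)\le\Lambda/d(Z)$. By (9), the fractional load of an original arc in any round is at most $20\Lambda^2$. The congestion of the output is therefore at most $2\kappa(1+20\Lambda^2)+\kappa(1+40\Lambda)$.

*Coverage.* In each round, the expected increase of $n_C/\kappa_0$ equals the weight of the suppliers of $C$ that cease to wait. By induction on decreasing rank, every $\sigma(C)$ and every $w(Z)$ is therefore a martingale.

At the end, the parent of a waiting walk has not been added, and so has counter zero. Another induction on rank shows that all waiting walks then have weight zero. Hence the final counters satisfy
$$\mathbb E[n_C]=\frac{\kappa_0d(C)}{2K}.$$
The counters are integers, so (11) gives
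$$\frac{d(C)}{6\kappa K}\le\Pr[C\text{ is added}]\le\frac{\kappa_0d(C)}{K}. \tag{12}$$
This also holds for $C_\rho$. An important node $v$ lies in a cluster of rank at least $Ky_v/\Lambda$, which proves (iii).

*Cost.* By (10) and (12), the added clusters have expected cost $O(c(D)/K)$. By optional stopping, the expected weight with which a walk is taken is at most $1/K$. So the circulations of all rounds have expected cost at most $10\kappa\,c(D)/K$. This proves (ii). $\square$

## 6 The Arc Orienteering Problem

We first record why some repetition has to be allowed.

**Lemma 9.** *It is NP-hard to decide whether a directed AOP instance has a feasible trail of positive profit.*

*Proof.* It is NP-hard to decide whether a digraph has arc-disjoint paths from $s$ to $u$ and from $v$ to $l$ [8]. Add an arc $(u,v)$ of profit 1, and give all other arcs profit 0. Use unit lengths and a budget equal to the number of arcs. A feasible trail of positive profit exists exactly when the two paths do. $\square$

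Next we allow the budget to be exceeded by a factor of three.

**Lemma 10.** *Let a digraph with $m$ arcs, arc costs $c\ge0$ and profits $p\ge0$ be given, together with nodes $u,v$ and a bound $L\ge\mathrm{dist}_c(u,v)$. Let $P$ be the largest profit of a $u$–$v$ trail of cost at most $L$. A randomized polynomial-time algorithm finds a $u$–$v$ walk of cost at most $3L$ and congestion at most $\kappa_1+2$. With probability at least $1-2^{-m}$, its profit is at least $P/(20\kappa_1^2)$.*

*Proof.* Discard the arcs that lie on no $u$–$v$ walk of cost at most $L$. If no remaining arc has positive profit, return a shortest path. Otherwise add an arc $a_0=(v,u)$ of cost and profit zero.

We use a split version of the line digraph of [11]. For each arc $a$, create nodes $a^-,a^+$ and an arc $(a^-,a^+)$ of cost $c_a$. Add an arc $(a^+,b^-)$ of cost zero whenever the head of $a$ is the tail of $b$. Let $\rho=a_0^+$, and let $n$ be the number of nodes.

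Maximize $\sum_ap_ay_{a^+}$ over the circulations satisfying (8) and $c(x)\le L$. This takes polynomial time, since (8) can be separated by minimum cuts. A trail together with $a_0$ gives a simple cycle through $\rho$, so the optimum $P^*$ is at least $P$.

If some remaining arc has profit at least $P^*$, return it together with shortest paths from $u$ and to $v$. Otherwise, the total profit of all arcs is at most $nP^*$, and the nodes with $y<1/(2n)$ contribute at most $P^*/2$ to the objective. Theorem 8 then gives a closed walk whose profit $\Pi$ has expectation at least $P^*/(2\kappa_1)$, and whose expected cost is at most $2\kappa_1L$.

Map this walk back to the given digraph and delete the traversals of $a_0$. At most $\kappa_1$ walks remain. Cut each greedily into pieces of cost at most $L$. Two consecutive pieces cost more than $L$ together, so the number $J$ of pieces satisfies $\mathbb E[J]\le5\kappa_1$. This also holds for $L=0$, when no cutting is needed.

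The random variable
$$\Pi-\frac{JP^*}{20\kappa_1^2}$$
has expectation at least $P^*/(4\kappa_1)$ and is at most $nP^*$. So it is positive with probability at least $1/(4\kappa_1n)$. In that case some piece has profit at least $P^*/(20\kappa_1^2)$.

Repeat the sampling $O(nm)$ times and keep the best piece, or a shortest $u$–$v$ path if no piece occurs. Join $u$ to the start of the piece, and its end to $v$, by shortest paths. Each path costs at most $L$ and adds at most 1 to the congestion. $\square$

**Theorem 11.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm for the directed AOP with the following guarantee. Let $\mathrm{OPT}$ be the largest profit of a feasible trail. The algorithm returns a feasible walk of congestion at most $C$, and with probability at least $1-2^{-m}$ its profit is at least $\mathrm{OPT}/C$.*

*Proof.* We return the most profitable feasible walk among the following candidates.

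The first candidates are a shortest $s$–$l$ path and, for each arc, a walk consisting of that arc and shortest paths from $s$ and to $l$. These have congestion at most 3.

Further, for each ordered pair of nodes $u,v$, put
$$L=\tfrac13\big(B-\mathrm{dist}(s,u)-\mathrm{dist}(u,v)-\mathrm{dist}(v,l)\big).$$
If $L\ge0$, give each arc $a=(i,j)$ reachable from $u$ the cost
$$c_a=t_a+\mathrm{dist}(u,i)-\mathrm{dist}(u,j)\ge0.$$
The cost of a $u$–$v$ walk is then its *excess*, that is, its length minus $\mathrm{dist}(u,v)$. Apply Lemma 10, and add shortest paths from $s$ to $u$ and from $v$ to $l$. The result has length at most $B$ and congestion at most $\kappa_1+4$.

Consider an optimal trail. If one of its arcs has profit at least $\mathrm{OPT}/5$, then one of the first candidates suffices. Otherwise, the trail can be cut into three consecutive subtrails, each of profit at least $\mathrm{OPT}/5$. Let $u,v$ be the ends of the one with the least excess. By the triangle inequality, the three excesses sum to at most $3L$. So this subtrail has excess at most $L$. By Lemma 10, the candidate for $u,v$ has profit at least $\mathrm{OPT}/(100\kappa_1^2)$ with the stated probability. $\square$

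## 7 The Mixed Orienteering Problem

In the Mixed Orienteering Problem (MOP), nodes also have profits, each collected once. We allow a mixed graph, whose undirected edges may be traversed in either direction and pay their profit once. We also give each arc or edge $a$ a limit $u_a\in\{1,2,\dots\}\cup\{\infty\}$.

**Corollary 12.** *For the MOP in mixed graphs, a randomized polynomial-time algorithm finds a feasible walk that traverses each arc or edge $a$ at most $2Cu_a$ times. With high probability, its profit is at least a $1/(2C)$ fraction of the largest profit of a feasible walk that respects all the limits.*

*Proof.* Following the idea of [11], move the profit of each node to a loop at that node, of length zero and limit 1. Replace each undirected edge by two opposite arcs, each with its length, profit and limit. This does not decrease the optimum. When a walk is mapped back, it loses at most half its profit, and the traversals of the two opposite arcs are added.

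Let $m$ be the number of arcs now. In an optimal walk, we may delete cycles from the stretches before, between and after the first traversals of its arcs. So each arc is needed at most $m+2$ times. Replace each arc $a$ by $\min\{u_a,m+2\}$ parallel copies, only one of which has profit $p_a$. The optimal walk becomes a trail of the same profit, and Theorem 11 applies. $\square$

With all limits infinite, this gives a randomized form of the constant-factor approximation of [22]. Finally, the same guarantee holds for visits to nodes.

**Corollary 13.** *For the directed OP with $s\ne l$, a randomized polynomial-time algorithm finds a feasible walk that visits every node at most $C$ times. With high probability, it collects at least a $1/C$ fraction of the profit of the best feasible simple path.*

*Proof.* Replace each node $v$ by an arc $(v^-,v^+)$ of length zero that carries its profit. Arcs into $v$ now enter $v^-$, and arcs out of $v$ leave $v^+$. A simple $s$–$l$ path becomes a trail from $s^-$ to $l^+$, and visits to $v$ become traversals of $(v^-,v^+)$. Apply Theorem 11. $\square$

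## References

[1] H.-C. An, R. Kleinberg, and D. B. Shmoys. Approximation algorithms for the bottleneck asymmetric traveling salesman problem. In *Proceedings of APPROX*, 2010.

[2] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *Proceedings of FOCS*, 2015.

[3] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4), 2017.

[4] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

[5] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37(2), 2007.

[6] C. Chekuri, N. Korula, and M. Pál. Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms*, 8(3), 2012.

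[7] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Journal of the ACM*, 63(5), 2016.

[8] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2), 1980.

[9] A. Frank. On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 1989.

[10] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

[11] D. Gavalas, C. Konstantopoulos, K. Mastakas, G. Pantziou, and N. Vathis. Approximation algorithms for arc orienteering problems. Technical Report eCOMPASS-TR-047, 2014.

[12] C. Greene. A multiple exchange property for bases. *Proceedings of the American Mathematical Society*, 39, 1973.

[13] J. Lee, J. Kwak, and H.-C. An. Improved algorithms for bounded-degree (subset) traveling salesman problems. arXiv:2606.31907, 2026.

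[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.

[15] V. Nagarajan and R. Ravi. The directed orienteering problem. *Algorithmica*, 60, 2011.

[16] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

[17] OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] W. Souffriau, P. Vansteenwegen, G. Vanden Berghe, and D. Van Oudheusden. The planning of cycle trips in the province of East Flanders. *Omega*, 39(2), 2011.

[20] O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), 2020.

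[21] C. Verbeeck, P. Vansteenwegen, and E.-H. Aghezzaf. An extension of the arc orienteering problem and its application to cycle trip planning. *Transportation Research Part E*, 68, 2014.

[22] J. Zhao and M. Xiao. Directed k-tour, k-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
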